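\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\tmin}{\tau_{\min}}

\begin{document}
\title{Genie-Aided Channel Acquisition in MU-MIMO:\\ A Short Conditional Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiuser multiple-input-multiple-output (MU-MIMO) scheduler that pays for channel training works with frames whose lengths depend on the users it selects. For this setting, Jiang, Zhou and Niu introduced a max-weight rule based on a \emph{genie-aided optimization problem} (GAP), and their main theorem asserts that it is throughput-optimal. We show that the theorem is false as stated, so no proof at full strength exists: the rule is unstable inside the rate region of a three-user Rayleigh-fading system with zero-forcing and very unequal coherence times. We then give a short proof of a corrected statement. With bounded i.i.d.\ arrivals and channels independent across frames, the \emph{GAP-rule} is throughput-optimal if, given the queues, the frame length is not negatively correlated with the maximum weight. This includes the case in which the frame length is determined by the queues, which the original proof uses implicitly. Our proof needs no randomized comparison policy, no renewal theory and no bound on the service rates. For the same arrivals and channels, a \emph{duration-corrected} rule needs no correlation condition: it stabilizes every arrival rate strictly below one that some frame-based scheme can stabilize.
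\end{abstract}

\section{Introduction}
Spatial multiplexing lets a base station (BS) serve several users at once, provided that it has learned their channels. Each channel must be learned again when its coherence time expires. The choice of users therefore determines the rates, the training overhead and also the time until the next decision.

Jiang, Zhou and Niu \cite{JZN} built these effects into a model of dynamic channel acquisition (DCA). In their GAP-rule, a genie reveals the channel at the start of each frame, and the BS selects the users with the largest queue-weighted service per unit time. Their main result \cite[Theorem~1]{JZN} states that this rule stabilizes all arrival rates inside the ergodic rate region. The difficulty in such a statement is that the channel influences how long each decision stays in force. A poor channel may trigger a long frame, and then averages over frames differ from averages over time.

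In the existing literature, max-weight scheduling and its analysis by squared queue lengths go back to Tassiulas and Ephremides \cite{TE}. The work \cite{SCN} treats the MU-MIMO downlink with slots of equal length. The work \cite{WX} relates max-weight to Blackwell's theorem \cite{Blackwell}, in which a convex set is examined one half-space at a time. For variable frames, the closest work is Neely's \cite{NeelyBook,NeelyRenewal}, where a ratio of \emph{expectations} is optimized and compared with an optimal randomized policy. The tutorial \cite{NeelyTutorial} develops the case with no observed random event, where it suffices to optimize a ratio over single actions. An example in \cite[Section~II-A]{NeelyFast} shows, for one reward and no queues, that maximizing the \emph{realized} ratio can be suboptimal. The methods of \cite{WeiNeely,NeelyFast} avoid the need for statistics by using running estimates. To our knowledge, the consequence for the theorem of \cite{JZN} has not been noted.

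We set out to simplify the proof of that theorem, and found that its statement has to change. The results are as follows. The positive ones assume bounded i.i.d.\ arrivals and channels that are independent across frames.
\begin{itemize}
\item We prove the throughput-optimality of the GAP-rule when the frame length and the maximum weight have nonnegative covariance given the queues (Theorem~\ref{thm_gap}). The proof consists of one half-space inequality, one covariance identity and one telescoping sum. It covers frame lengths determined by the queues, and nonrandom rates with arbitrary frame lengths (Corollary~\ref{cor_cases}).
\item We prove that the covariance hypothesis cannot be dropped (Theorem~\ref{thm_cex}). The counterexample uses the Rayleigh fading and zero-forcing precoder of \cite{JZN}, at high signal-to-noise ratio (SNR) and with very unequal coherence times.
\item We add one term to the objective, and prove that the resulting rule stabilizes every rate strictly below a rate that some frame-based scheme can stabilize (Theorem~\ref{thm_dc}). No covariance hypothesis is needed.
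\end{itemize}

Section~\ref{sec_model} fixes the model, and Section~\ref{sec_mot} illustrates the difficulty with small numbers. The theorems are stated in Section~\ref{sec_main}, Section~\ref{sec_con} concludes, and the appendices contain the proofs. Vectors and matrices are set in bold, vector inequalities hold entrywise, $\bm 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base $2$.

\section{System Model and Preliminaries}
\label{sec_model}
We use the model of \cite{JZN}. The BS has $M$ antennas and serves the users $\cN=\{1,\dots,N\}$ at SNR $\rho$. User $n$ has channel $\bm h_n\in\mathbb C^M$ and coherence time $T_n$, and $\bm H=[\bm h_1,\dots,\bm h_N]^\dag$. Under \emph{Rayleigh fading} the entries of $\bm H$ are i.i.d.\ $\mathcal{CN}(0,1)$.

A single user is served by space-time coding (STC), without training, for a preset number $T_{\rm STC}$ of slots. Several users are served by linear precoding, at a cost of one training slot each. A nonempty set $\cS\subseteq\cN$ thus occupies a frame of integer length
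\begin{equation}
\tau(\cS)=\begin{cases}T_{\rm STC},&|\cS|=1,\\ \min_{n\in\cS}T_n,&|\cS|>1.\end{cases}
\end{equation}
Only sets with $|\cS|\le\tau(\cS)$ are allowed, and $\tmin\ge1$ and $\tmax$ denote their shortest and longest frame lengths. The service per slot is a vector $\bm r_\cS(\bm H)$ that vanishes outside $\cS$. For $n\in\cS$,
\begin{equation}
\label{rate}
r_{\cS,n}=\begin{cases}\log(1+\rho\|\bm h_n\|^2/M),&|\cS|=1,\\[2pt] \bigl(1-\frac{|\cS|}{\tau(\cS)}\bigr)\log(1+\gamma_{\cS,n}),&|\cS|>1,\end{cases}
\end{equation}
where $\gamma_{\cS,n}$ is the signal-to-interference-plus-noise ratio. Every linear precoder has $\gamma_{\cS,n}\le\rho\|\bm h_n\|^2$ by the Cauchy--Schwarz inequality, so
\begin{equation}
r_{\cS,n}\le y(\bm H)\triangleq\max_m\log(1+\rho\|\bm h_m\|^2).
\end{equation}
We allow any channel law with $\E[y^2]<\infty$, which includes Rayleigh fading.

The zero-forcing (ZF) precoder of \cite{JZN} gives all users in $\cS$ the same value $\gamma_{\cS,n}=\rho g_\cS$, where
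\begin{equation}
\label{zf}
1/g_\cS=\operatorname{tr}\bigl[(\bm H_\cS\bm H_\cS^\dag)^{-1}\bigr]=\sum_{n\in\cS}1/D_{\cS,n}.
\end{equation}
Here $\bm H_\cS$ consists of the rows in $\cS$, and $D_{\cS,n}$ is the squared distance from $\bm h_n$ to the span of the other channels in $\cS$. We set $g_\cS=0$ if these channels are linearly dependent. By \eqref{zf}, $g_\cS$ cannot increase when a user is added, and $g_\cS\le\|\bm h_n\|^2$ for $n\in\cS$. Under Rayleigh fading with $|\cS|\le M$, $D_{\cS,n}$ has the Gamma law with shape $M-|\cS|+1$ and unit scale, since it is the squared norm of a Gaussian vector projected on an independent subspace of that dimension.

Frame $k\ge0$ starts at slot $t_k$, with $t_0=0$. The BS observes the channel $\bm H_k$ and selects a set $\cS_k$, using only the present and the past. Write $\tau_k=\tau(\cS_k)=t_{k+1}-t_k$ and $\bm r_k=\bm r_{\cS_k}(\bm H_k)$. Let $\bm Q(t)$ be the backlog at the start of slot $t$, with $\bm Q(0)$ deterministic, and let $\bm Q_k=\bm Q(t_k)$. Then
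\begin{equation}
\label{queue}
\bm Q_{k+1}=[\bm Q_k-\tau_k\bm r_k]^++\bm\alpha_k,
\end{equation}
where $\bm\alpha_k$ is the sum of the arrivals during frame $k$. We make two assumptions.
\begin{itemize}
\item[(A1)] The arrival vectors $\bm a(t)\in[0,A]^N$ are i.i.d.\ over slots, have mean $\bm\lambda$, and are independent of the channels.
\item[(A2)] Each $\bm H_k$ has the law of $\bm H$ and is independent of everything before frame $k$.
\end{itemize}
Assumption (A2) is how we read the frame design of \cite{JZN}, whose purpose is to make successive decisions independent \cite[Remark~5]{JZN}. One may instead let $\bm h_n(t)$ be redrawn at the multiples of $T_n$ and put $\bm H_k=\bm H(t_k)$. We call this \emph{fixed-block fading}. Our counterexample holds under both readings.

\begin{defn}
(\emph{Strong Stability}) The system is stable if
\begin{equation}
\limsup_{K\to\infty}\frac1K\sum_{t<K}\E\|\bm Q(t)\|_1<\infty.
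\end{equation}
\end{defn}

The ergodic rate region of \cite{JZN} is
\begin{equation}
\label{region}
\mathcal R=\operatorname{coh}\bigcup_\pi\bigl\{\bm x:\bm 0\le\bm x\le\E[\bm r_{\pi(\bm H)}(\bm H)]\bigr\},
\end{equation}
where $\pi$ ranges over the possibly randomized maps from channels to sets, and coh is the closed convex hull.

\begin{defn}
(\emph{Throughput-Optimality}) A scheme is throughput-optimal if it makes the system stable whenever $\bm\lambda+\epsilon\bm1\in\mathcal R$ for some $\epsilon>0$.
\end{defn}

\section{Motivations}
\label{sec_mot}
A small example, with a discrete channel law, shows what can go wrong. Take ZF precoding with $N=2$, $M=6$, $\rho=1$, $T_1=T_2=10$ and $T_{\rm STC}=50$. In each block, each user independently draws one of six mutually orthogonal channel vectors of squared norm $6$. The STC rate is then always $1$. With probability $5/6$ the two vectors differ, and ZF gives each user the rate $0.8\log4=1.6$. Otherwise ZF gives nothing.

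Serving both users in every frame yields $4/3$ bits per slot for each. Constant arrivals $\bm\lambda=(1.2,1.2)$ are therefore inside $\mathcal R$.

Now let the BS maximize the queue-weighted rate, from any nonzero backlog. If the vectors differ, it serves both users for $10$ slots, so that $24$ bits arrive and at most $32$ leave. If they coincide, it serves one user for $50$ slots, so that $120$ bits arrive and at most $50$ leave. The expected growth of the total backlog per frame is at least
\begin{equation}
\tfrac56(24-32)+\tfrac16(120-50)=5>0.
\end{equation}
Each decision has the best available rate. However, the poor channel is seen in one sixth of the frames and takes up one half of the time. A stability proof has to control this correlation between duration and rate.

\section{Genie-Aided Dynamic Channel Acquisition}
\label{sec_main}
This section first gives the corrected theorem for the GAP-rule. It then shows that the uncorrected theorem fails in the Rayleigh model, and finally modifies the rule.

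\subsection{GAP}
The GAP-rule \cite{JZN} selects a set $\cS_k$ that attains
\begin{equation}
\label{gap}
W_k\triangleq\max_\cS\ \bm Q_k\cdot\bm r_\cS(\bm H_k),
\end{equation}
with ties broken in any way.

\begin{theorem}
\label{thm_gap}
(\emph{Conditional Throughput-Optimality of the GAP-Rule}) Assume (A1) and (A2). Suppose that, for some $b\ge0$, the GAP-rule satisfies
\begin{equation}
\label{cov}
\Cov(\tau_k,W_k\mid\bm Q_k)\ge-b\|\bm Q_k\|_1,\quad\forall k.
\end{equation}
Then the system is stable whenever $\bm\lambda+\epsilon\bm1\in\mathcal R$ for some $\epsilon>b/\tmin$. In particular, if \eqref{cov} holds with $b=0$, the GAP-rule is throughput-optimal.
\end{theorem}
\begin{IEEEproof}
The mean of $W_k$ exceeds the weighted arrival rate by $\epsilon\|\bm Q_k\|_1$, and multiplying by the frame length costs only the covariance. Appendix~\ref{app_gap} gives the full argument.
\end{IEEEproof}

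\begin{corollary}
\label{cor_cases}
(\emph{Cases Covered}) Assume (A1) and (A2). Condition \eqref{cov} holds
\begin{enumerate}
\item with $b=0$, if $\tau_k$ is determined by $\bm Q_k$, for instance if all frames have the same length;
\item with $b=0$, for arbitrary frame lengths, if the vectors $\bm r_\cS$ are nonrandom;
\item with $b=\tmax N2^N/\sqrt{M-N}$, for arbitrary frame lengths, under Rayleigh fading with ZF precoding and $M>N$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In the first two cases, one of $\tau_k$ and $W_k$ is constant given $\bm Q_k$. The third case is proved in Appendix~\ref{app_cor}.
\end{IEEEproof}

\begin{remark}
The final drift computation in \cite[Appendix~A]{JZN} moves the frame length outside an expectation conditioned on the queues alone. This is justified in case 1), but in general the frame length also depends on the channel. The comparison program in that appendix gives each action a fixed service and a fixed length, which is case 2). Case 3) shows that the margin required by Theorem~\ref{thm_gap} tends to zero as $M\to\infty$ with the users and frame lengths fixed.
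\end{remark}

\begin{remark}
The proof in \cite{JZN} quotes from \cite{NeelyBook} the existence of a randomized policy that achieves a given rate point. It also uses a Lyapunov lemma for variable frames, whose proof is sketched, and a maximum service rate, which Rayleigh fading does not have. The renewal theory of \cite{NeelyRenewal}, which concerns a different rule, likewise rests on a lemma about the optimality of randomized policies. Appendix~\ref{app_gap} needs none of these. The comparison policy is replaced by one inequality read off from \eqref{region}, and frames are converted to slots by the observation $t_K\ge K$. The squaring step and the use of a half-space are classical \cite{TE,Blackwell}; the simplification lies in needing almost nothing else.
\end{remark}

\subsection{Instability under Rayleigh Fading}
The example of Section~\ref{sec_mot} has a discrete channel and an STC frame longer than the coherence times. Neither feature is essential.

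\begin{theorem}
\label{thm_cex}
(\emph{The GAP-Rule Is Not Throughput-Optimal in General}) Take Rayleigh fading and ZF precoding with $N=3$, $M=6$, a sufficiently large integer $\rho$, and
\begin{equation}
T_1=T_2=15\rho^7,\qquad T_3=T_{\rm STC}=15.
\end{equation}
Let $\ell=\log(1+\rho)$, and let $\frac34\ell$ bits arrive for each user in every slot. Then $\bm\lambda+\frac{\ell}{20}\bm1\in\mathcal R$, but under the GAP-rule
\begin{equation}
\liminf_{t\to\infty}\frac{\E\|\bm Q(t)\|_1}{t}>0.
\end{equation}
This holds under (A2) and under fixed-block fading, for every initial backlog and every way of breaking ties.
\end{theorem}
\begin{IEEEproof}
The load requires serving all three users most of the time. Whenever the queues allow this, a deep fade of user $3$ can start a very long frame for users $1$ and $2$. See Appendix~\ref{app_cex}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm_cex} contradicts \cite[Theorem~1]{JZN}. It does not depend on a generous definition of $\mathcal R$, because the rate point is supported by serving all three users in every frame, regardless of channels and queues. The parameters are chosen for a short proof and are not meant to be realistic. The proof uses only that the weights in \eqref{gap} are nonnegative, determined by the past, and nonzero after the first frame. Hence the power-law rule of \cite{JZN}, with weights $Q_n^\theta$, has the same linear growth in this system.
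\end{remark}

\subsection{The Duration-Corrected DCA Scheme (DC-DCA)}
A frame should be charged for the traffic that arrives while it lasts. Let $\hat{\bm\lambda}_0=\bm0$ and $\hat{\bm\lambda}_k=\frac1k\sum_{t<k}\bm a(t)$, which is known at $t_k\ge k$. The DC-DCA scheme selects $\cS_k$ to
\begin{equation}
\label{dc}
\text{maximize:}\quad\tau(\cS)\,\bm Q_k\cdot\bigl(\bm r_\cS(\bm H_k)-\hat{\bm\lambda}_k\bigr).
\end{equation}
It needs no prior statistics, and it is the GAP-rule when all frames have the same length.

Since $\mathcal R$ averages over frames, we measure this scheme against what can actually be stabilized. Let $\Lambda$ be the set of means of bounded i.i.d.\ arrival processes for which some scheme of Section~\ref{sec_model} is stable under (A2). We do not claim that $\Lambda=\mathcal R$.

\begin{theorem}
\label{thm_dc}
(\emph{Maximal Stability of DC-DCA}) Assume (A1) and (A2). For arbitrary frame lengths, the DC-DCA scheme makes the system stable whenever $\bm\lambda+\epsilon\bm1\in\Lambda$ for some $\epsilon>0$.
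\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_dc}.
\end{IEEEproof}

\begin{remark}
Replacing a ratio by its numerator minus a multiple of its denominator is Dinkelbach's device \cite{Dinkelbach}. It is used for renewal systems in \cite{NeelyRenewal}, and with an estimated multiplier in \cite{WeiNeely,NeelyFast}. Scheme \eqref{dc} applies that idea to the present queues, and its proof again uses no comparison policy.
\end{remark}

\section{Conclusions}
\label{sec_con}
The GAP-rule is not throughput-optimal in the generality claimed in \cite{JZN}, because poor channels can be held for longer than good ones. With bounded i.i.d.\ arrivals and channels independent across frames, it is throughput-optimal when frame length and maximum weight have nonnegative conditional covariance, and the proof takes a few lines. Under the same arrival and channel assumptions, charging each frame for its arrivals gives maximal stability without that condition. We have not determined the exact stability region of the GAP-rule, and we have not extended the positive results to fixed-block fading with unequal coherence times.

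\appendices
\section{Proof of Theorem~\ref{thm_gap}}
\label{app_gap}
\begin{lemma}
\label{lem}
Assume (A1) and (A2). A scheme is stable if there are constants $\delta>0$ and $C\ge0$ with
\begin{equation}
\label{drift}
\E[\tau_k\bm Q_k\cdot(\bm r_k-\bm\lambda)]\ge\delta\,\E\|\bm Q_k\|_1-C,\quad\forall k.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Squaring \eqref{queue} gives
\begin{align*}
\|\bm Q_{k+1}\|^2\le{}&\|\bm Q_k\|^2+\|\tau_k\bm r_k\|^2+\|\bm\alpha_k\|^2\\
&-2\bm Q_k\cdot(\tau_k\bm r_k-\bm\alpha_k).
\end{align*}
The two middle terms have total mean at most $B=N\tmax^2(\E[y^2]+A^2)$. The frame is chosen before its arrivals occur, so $\E[\bm Q_k\cdot\bm\alpha_k]=\E[\tau_k\bm Q_k\cdot\bm\lambda]$. Take expectations, apply \eqref{drift} and sum over $k<K$:
\[
2\delta\sum_{k<K}\E\|\bm Q_k\|_1\le\|\bm Q_0\|^2+K(B+2C).
\]
The first $K$ slots lie in the first $K$ frames, and $\bm Q(t)\le\bm Q_k+\tmax A\bm1$ throughout frame $k$. Hence
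\[
\sum_{t<K}\|\bm Q(t)\|_1\le\tmax\sum_{k<K}\bigl(\|\bm Q_k\|_1+N\tmax A\bigr),
\]
and the right-hand side has mean $O(K)$.
\end{IEEEproof}

For $\bm q\ge\bm0$, the closed half-space
\[
\bigl\{\bm x:\bm q\cdot\bm x\le\E[\max\nolimits_\cS\bm q\cdot\bm r_\cS(\bm H)]\bigr\}
\]
contains every set in the union \eqref{region}, and so it contains $\mathcal R$. Take $\bm q=\bm Q_k$ and $\bm x=\bm\lambda+\epsilon\bm1$. By (A2),
\begin{equation}
\label{half}
\E[W_k\mid\bm Q_k]-\bm Q_k\cdot\bm\lambda\ge\epsilon\|\bm Q_k\|_1.
\end{equation}
The GAP-rule has $\bm Q_k\cdot\bm r_k=W_k$. By \eqref{half} and \eqref{cov},
\begin{align*}
&\E[\tau_k(W_k-\bm Q_k\cdot\bm\lambda)\mid\bm Q_k]\\
&\quad=\E[\tau_k\mid\bm Q_k]\bigl(\E[W_k\mid\bm Q_k]-\bm Q_k\cdot\bm\lambda\bigr)\\
&\qquad+\Cov(\tau_k,W_k\mid\bm Q_k)\\
&\quad\ge(\epsilon\tmin-b)\|\bm Q_k\|_1.
\end{align*}
Thus \eqref{drift} holds with $\delta=\epsilon\tmin-b$ and $C=0$. \hfill$\blacksquare$

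\section{Proof of Corollary~\ref{cor_cases}}
\label{app_cor}
It remains to treat case 3). A Gamma variable $X$ of integer shape $m\ge2$ has $\operatorname{Var}(\ln X)=\sum_{i\ge m}i^{-2}\le1/(m-1)$. For the channel $\bm H_k$, put $u_{\cS,n}=\log D_{\cS,n}$ and
\[
Z=\max_{\cS,\,n\in\cS}|u_{\cS,n}-\E u_{\cS,n}|.
\]
There are at most $N2^{N-1}$ pairs $(\cS,n)$, and each $u_{\cS,n}$ has standard deviation at most $2/\sqrt{M-N}$. Hence $\E Z\le N2^N/\sqrt{M-N}$.

By \eqref{rate} and \eqref{zf}, every rate is a function of the $u_{\cS,n}$ that is $1$-Lipschitz in the maximum norm. Indeed, the maps $\bm u\mapsto-\log\sum_n2^{-u_n}$ and $v\mapsto\log(1+c2^v)$, $c>0$, both have this property. Let $w(\bm Q_k)$ be the value of \eqref{gap} with each $u_{\cS,n}$ replaced by its mean. Then $|W_k-w(\bm Q_k)|\le Z\|\bm Q_k\|_1$, and so
\begin{align*}
&\Cov(\tau_k,W_k\mid\bm Q_k)\\
&\quad=\E\bigl[(\tau_k-\E[\tau_k\mid\bm Q_k])(W_k-w(\bm Q_k))\bigm|\bm Q_k\bigr]\\
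&\quad\ge-\tmax\,\E[Z]\,\|\bm Q_k\|_1,
\end{align*}
because $Z$ is independent of $\bm Q_k$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm_cex}}
\label{app_cex}
Put $L=15\rho^7$. The set $\{1,2\}$ has frame length $L$, and we call its frames \emph{long}. Every other set has frame length $15$. Frames that serve $\cN$ are called \emph{full}.

\emph{Step 1: The rate point.} Each $D_{\cN,n}$ has Gamma shape $4$, so $\E[1/D_{\cN,n}]=1/3$ and $\E[1/g_\cN]=1$. Since $x\mapsto\log(1+\rho/x)$ is convex, Jensen's inequality gives
\[
\E[r_{\cN,n}]=\tfrac{12}{15}\,\E\log(1+\rho g_\cN)\ge\tfrac45\ell.
\]
Hence $\bm\lambda+\frac\ell{20}\bm1=\frac45\ell\bm1\in\mathcal R$.

\emph{Step 2: Full frames need balanced queues.} Arrivals are positive, so $\bm Q_k\ne\bm0$ for $k\ge1$. For such a frame put $\bm q=\bm Q_k/\|\bm Q_k\|_1$, and call the frame \emph{balanced} if $q_n\ge1/13$ for all $n$. The weight $\bm q\cdot\bm r_\cS$ of $\cS=\cN$ is $\frac{12}{15}\log(1+\rho g_\cN)$, which is almost surely positive. Removing a user cannot decrease $g_\cS$, so the weight of $\cN\setminus\{n\}$ is at least
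\[
\tfrac{13}{15}(1-q_n)\log(1+\rho g_\cN).
\]
This is strictly larger if $q_n<1/13$. Almost surely, therefore, every full frame with $k\ge1$ is balanced.

\emph{Step 3: Balanced queues risk a long frame.} All frames start at slots $15j$ with $j$ an integer. Let $\bm H^{(j)}$ be the channel that a frame starting at $15j$ would see. Under (A2) we may generate these matrices independently, and under fixed-block fading $\bm H^{(j)}=\bm H(15j)$. In both cases each $\bm H^{(j)}$ is Rayleigh, and its vector $\bm h_3$ is independent of the past and of its vectors $\bm h_1,\bm h_2$, taken together.

Call $j$ \emph{regular} if $\bm H^{(j)}$ satisfies
\[
g_{\{1,2\}}\ge1/\ell,\qquad\|\bm h_1\|^2\le\ell,\qquad\|\bm h_2\|^2\le\ell.
\]
This event depends only on $\bm h_1$ and $\bm h_2$. The probability $\eta$ that it fails tends to $0$ as $\rho\to\infty$. Suppose that a balanced frame starts at a regular $j$, and that $\|\bm h_3\|^2\le1/\rho$. With $s=q_1+q_2\in[2/13,1]$, the weights are as follows.
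\begin{itemize}
\item Every set containing user $3$ has weight at most $1$, because $g_\cS\le\|\bm h_3\|^2$.
\item Each of $\{1\}$ and $\{2\}$ has weight at most $\frac{12}{13}s(\ell+\log\ell)$.
\item The set $\{1,2\}$ has weight at least $(1-2/L)s(\ell-\log\ell)$.
\end{itemize}
For large $\rho$, uniformly in $s$, the last is the unique maximum, and the frame is long. The required fade has probability
\[
p=\int_0^{1/\rho}\frac{x^5e^{-x}}{120}\,dx\ge\frac{\rho^{-6}}{2000}.
\]

\emph{Step 4: Full frames are rare.} Among the frames that start before slot $15J$, let $F$ be the number of full ones, and let $U$ be the number of balanced ones that start at a regular $j$. At most $15J/L+1$ of these frames can be long. Step~3 and the independence of $\bm h_3$ give $p\,\E U\le J\rho^{-7}+1$, and Step~2 gives $\E F\le1+\E U+\eta J$. Hence
\begin{equation}
\label{rare}
\limsup_{J\to\infty}\E F/J\le\eta+2000/\rho.
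\end{equation}

\emph{Step 5: The service is insufficient.} Let $z_j=[y(\bm H^{(j)})-1.1\ell]^+$. A frame that starts at $15j$ with the set $\cS$ serves at most $1.1\ell\,|\cS|\tau(\cS)+3Lz_j$ bits in total. Only full frames have more than two users. The frames that start before $15J$ therefore serve at most
\[
1.1\ell\bigl(2(15J+L)+15F\bigr)+3L\sum_{j<J}z_j
\]
bits. To bound $\E z_j$, let $X=\max_n\|\bm h_n\|^2$, whose moments are finite and do not depend on $\rho$. Since $y\le\ell+[\log X]^+$ and $[\log v]^+\le v^{80}$,
\[
\E z_j\le\E\Bigl[\log\frac{X}{(1+\rho)^{0.1}}\Bigr]^+\le\E[X^{80}]\,\rho^{-8}.
\]
Divide the service bound by $15J$ and use \eqref{rare}. The upper limit of the expected service per slot is at most
\[
1.1\ell\,(2+\eta+2000/\rho)+3\,\E[X^{80}]/\rho,
\]
which is $(2.2+o(1))\ell$ as $\rho\to\infty$. The total arrival rate is $2.25\ell$. The backlog is at least the arrivals minus the service, so its mean grows linearly for every sufficiently large $\rho$. \hfill$\blacksquare$

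\section{Proof of Theorem~\ref{thm_dc}}
\label{app_dc}
For $\bm q\ge\bm0$ define
\[
\Phi(\bm q,\bm x)=\E\bigl[\max\nolimits_\cS\tau(\cS)\,\bm q\cdot(\bm r_\cS(\bm H)-\bm x)\bigr].
\]
We first show that $\Phi(\bm q,\bm x)\ge0$ for $\bm x\in\Lambda$. Suppose that $\Phi(\bm q,\bm x)=-c<0$, and run any scheme with arrival rate $\bm x$. By \eqref{queue}, $\bm Q_{k+1}\ge\bm Q_k-\tau_k\bm r_k+\bm\alpha_k$, so $\E[\bm q\cdot\bm Q_k]$ increases by at least $c$ in each frame. The slots $t_0,\dots,t_{K-1}$ are distinct and less than $K\tmax$. Hence
\[
\sum_{t<K\tmax}\E[\bm q\cdot\bm Q(t)]\ge cK(K-1)/2,
\]
and the scheme is not stable. This proves the claim. Since $\tau(\cS)\ge1$, it follows that
\begin{equation}
\label{phi}
\Phi(\bm q,\bm\lambda)\ge\Phi(\bm q,\bm\lambda+\epsilon\bm1)+\epsilon\|\bm q\|_1\ge\epsilon\|\bm q\|_1.
\end{equation}

Now let $\xi_k=\|\hat{\bm\lambda}_k-\bm\lambda\|$. Replacing $\hat{\bm\lambda}_k$ by $\bm\lambda$ changes the objective \eqref{dc} by at most $\tmax\xi_k\|\bm Q_k\|_1$ for every set. By (A2) and \eqref{phi}, the DC-DCA scheme therefore satisfies
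\begin{align*}
\E[\tau_k\bm Q_k\cdot(\bm r_k-\bm\lambda)]
&\ge\E\bigl[(\epsilon-2\tmax\xi_k)\|\bm Q_k\|_1\bigr]\\
&\ge\frac\epsilon2\E\|\bm Q_k\|_1-\frac{2\tmax^2}{\epsilon}\E\bigl[\xi_k^2\|\bm Q_k\|_1\bigr],
\end{align*}
where we used $2\tmax\xi_k\le\epsilon/2+2\tmax^2\xi_k^2/\epsilon$. The last expectation is bounded in $k$, because $\|\bm Q_k\|_1\le\|\bm Q_0\|_1+kN\tmax A$ surely and $\E[\xi_k^2]\le NA^2/\max(k,1)$. Lemma~\ref{lem} applies with $\delta=\epsilon/2$. \hfill$\blacksquare$

\end{document}
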